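# Continuous Interactive Top-k Query: Nearly Tight Bounds on Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—An interactive top-$k$ query finds $s$ of a user's top-$k$ tuples by asking the user to compare pairs of real tuples. We study how many questions it takes to keep the answer correct through $n$ insertions and deletions. We assume a fixed, error-free linear user without ties between distinct tuples, and $d$ attributes with values in $\{0,\dots,N\}$. Duplicate tuples are allowed. For fixed $d\ge2$, large $N$ and $n\ge16k$, we prove that the worst-case number of questions is $\min\{n/(k-s+1),\,N^{e}\}$, up to a factor polylogarithmic in $N$. The exponent $e$ is $d$ if only current tuples can be displayed, $d-\frac12$ if past tuples can also be displayed, and $\frac{d(d-2)}{2d-2}$ if all tuples are available in advance. The last exponent also determines the worst-case cost of ranking integer tuples. For growing $d\ge4$ and $s>k/2$, when a tuple has at least a large constant times $\log n$ bits, we also determine the cost per update in the first two models up to logarithmic factors.

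**Index Terms**—interactive query, top-$k$ query, dynamic data, active ranking, lower bounds.

## 1 INTRODUCTION

Wang, Xie, Wong and Wei [1] introduced the *interactive top-$k$ query (ITQ)*. The system displays two tuples at a time, the user picks one, and the system eventually returns $s$ of the user's top-$k$ tuples. Their database is static, and they name dynamic datasets and data streams as future work.

To see why this matters, suppose that Bob follows an apartment website for a year. Listings appear and disappear daily, and he wants an up-to-date shortlist. His taste does not change, so he expects the questions to stop once the website has learned it.

With artificial tuples, they do stop. For fixed $d$, polylogarithmically many such questions determine the order of the whole grid $\{0,\dots,N\}^d$ [11]. With real tuples, a single ITQ also takes only polylogarithmically many questions [8]. One may therefore hope that real tuples suffice to learn Bob's taste once and for all.

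We show that this hope fails in the worst case, and we determine by how much. Call $r=k-s+1$ the *slack*. A simple algorithm forgets everything and recomputes the answer about every $r/2$ updates. It turns out to be nearly optimal until the number of recomputations reaches a threshold $N^e$. Beyond that threshold, the total cost no longer grows with $n$, up to logarithmic factors. The exponent depends on which tuples may be displayed (Table 1).

| Model | Tuples that may be displayed | Exponent $e$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|---|
| Live | current | $d$ | 2 | 3 | 4 |
| Archive | current and past | $d-\frac12$ | 3/2 | 5/2 | 7/2 |
| Catalog | current, past and future | $\frac{d(d-2)}{2d-2}$ | 0 | 3/4 | 4/3 |

TABLE 1: Threshold exponents

**Contributions.** For an error-free linear user and integer attributes, we prove the following.

- For fixed $d$, we determine the worst-case total number of questions in all three models, up to polylogarithmic factors (Theorem 1).
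- For $d\ge4$, $s>k/2$ and tuples of $dB\ge C\log n$ bits, the cost per update in the Live and Archive models is $\min\{1,dB/r\}$, up to logarithmic factors (Theorem 2).
- For fixed $d\ge3$, a ranking of grid tuples can depend on $\Theta(N^{d(d-2)/(2d-2)})$ indispensable comparisons, and on no more (Theorem 3). Hence random insertion, which underlies [12] and strategy CH2 of [1], is nearly worst-case optimal for ranking when combined with binary search.

Our algorithms never err. Our lower bounds also hold for algorithms that err with probability $1/4$ at every update.

Section 2 reviews related work and Section 3 defines the problem. Section 4 treats recomputation, Section 5 the Catalog model, and Section 6 the other two models. Section 7 concludes.

## 2 Related Work

We group earlier work into top-$k$ queries, learning from comparisons, and the geometry of rankings.

Continuous top-$k$ queries usually assume a known utility function [6], [7]. The idea of keeping spare tuples to postpone recomputation appears in [7]. Interactive queries learn the utility function from artificial [3] or real [1], [2], [4] tuples, but on a static database. Zhang, Tatti and Gionis [5] use comparisons to extract one approximately best tuple from a stream. We require a correct answer after every update. Our use of $r$ copies of a tuple follows the lower bound in [1].

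Kane, Lovett, Moran and Zhang [8] showed that few comparisons suffice to classify bounded-precision points by a halfspace. They also gave a hard instance of unbounded precision, whose geometrically growing scales we adapt in Lemma 3. Cohen-Addad et al. [9] applied the method of [8] to optimization, and showed how to sort when the *weights* are small integers. Sorting is also cheap if two utility *differences* can be compared [10]. Our user has arbitrary real weights and compares only two tuples.

Jamieson and Nowak [12] studied ranking by random insertion in the average case. They observed that real-valued data can force a linear number of questions. Bodini [13] recently revisited the average case using Poisson zero cells. For the full Boolean cube, Maclagan [14] introduced *flippable pairs* and asked how many facets the cell of a ranking can have. Chevyrev, Searles and Slinko [15] placed the answer between about $1.618^d$ and $1.709^d$.

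Theorem 3 answers the analogous question for subsets of a large grid in fixed dimension. Its upper bound adapts Andrews' theorem on lattice polytopes [16], following the approach through polytope approximation of Reisner, Schütt and Werner [17]. We know of no earlier tight bound for this question or for the continuous problem.

## 3 Problem Definition & Characters

A tuple is a point of $\mathcal G=\{0,\dots,N\}^d$, so an attribute has $B=\log_2(N+1)$ bits. The user has a positive utility vector $u$ with $\sum_i u[i]=1$ and prefers the tuple $p$ with the larger utility $u\cdot p$. We assume that $u$ is *generic*: $u\cdot v\ne0$ for every nonzero integer vector $v$. Any user without ties between distinct grid points answers like some generic user.

The database is a multiset. A tuple in it is a *top-$k$ tuple* if fewer than $k$ tuples have strictly higher utility.

### 3.1 Problem CITQ

**Problem 1. (Continuous Interactive Top-k Query (CITQ))** The database starts empty and receives at most $n$ updates, each inserting or deleting one tuple. After every update that leaves at least $k$ tuples, return $s$ top-$k$ tuples. Minimize the total number of questions.

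The updates are fixed in advance and revealed one at a time. We consider three models.

- *Live.* A question displays two tuples of the current database.
- *Archive.* It may display any tuples inserted so far.
- *Catalog.* The set of all tuples that will be inserted is given at the start, and any of them may be displayed.

Consider randomized algorithms for which each single output is correct with probability at least $3/4$. Let $Q_{\rm live}\ge Q_{\rm arch}\ge Q_{\rm cat}$ be the least worst-case expected number of questions in each model. Put
$$r=k-s+1,\qquad \alpha=\frac{d(d-2)}{2d-2}.$$

**Theorem 1.** Fix $d\ge2$ and let $N$ be sufficiently large. For all $1\le s\le k$ and $n\ge16k$,
$$\Omega\big(\min\{n/r,\,N^{e}\}\big)\le Q\le O\big(\min\{n/r,\,N^{e}\}\log^4N\big),$$
where $(Q,e)$ is $(Q_{\rm live},d)$, $(Q_{\rm arch},d-\frac12)$ or $(Q_{\rm cat},\alpha)$. The constants depend only on $d$.

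The next theorem tracks the dimension and the precision. Let $\kappa=d(B+\log_2 d)$.

**Theorem 2.** For all $d,n\ge2$,
$$Q_{\rm live}=O\big(n\cdot\min\{\log n,\ \kappa\log\kappa\,\log^2n/r\}\big).$$
There is an absolute constant $C$ such that, if $d\ge4$, $s>k/2$, $n\ge16k$ and $dB\ge C\log n$, then
$$Q_{\rm arch}=\Omega\big(n\cdot\min\{1,\ dB/(r\log n)\}\big).$$
The constants in both bounds are absolute.

All proofs are in the appendix.

### 3.2 Geometric Foundation

As in [1], the *utility range* $\mathcal R$ is the closed polytope of normalized nonnegative vectors consistent with the answers so far. A pair of tuples is *open* if $\mathcal R$ contains vectors that strictly prefer each of them. The order of any other pair is known without asking.

The *corner* $(N,\dots,N)$ is the best grid point for every user. A *flip family* of size $T$ consists of positive vectors $u,u_1,\dots,u_T$ and distinct pairs $\{p_j,q_j\}$ of non-corner tuples. The vector $u$ strictly prefers $p_j$ to $q_j$, whereas $u_j$ strictly prefers $q_j$. In addition, $u$ and $u_j$ have the same strict preference on every *other* pair of distinct tuples in the following collection:

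- *Live:* the pairs $\{p_i,q_i\}$ with $i\le j$.
- *Archive:* all pairs among $p_1,q_1,\dots,p_j,q_j$.
- *Catalog:* all pairs among $p_1,q_1,\dots,p_T,q_T$.

**Lemma 1.** If a model has a flip family of size $T$ and $n\ge16k$, then $Q\ge\frac12\min\{T,n/(8r)\}$ in that model.

For example, let the utility of $(a,b)$ be proportional to $\varepsilon a+b$. Preferring $(0,h)$ to $(a,0)$ reveals only that $\varepsilon<h/a$. Pairs with ratios $3/4$, $2/3$, $3/5$, arriving in this order, thus form a Live flip family when $\varepsilon<3/5$.

Our constructions use two conventions. First, we specify only positive weights. These can be perturbed to generic weights and normalized without changing any of finitely many strict preferences. Second, we *pack* an integer below $(N+1)^j$ into $j$ attributes by writing it in base $N+1$. A positive weight on the integer becomes positive weights on these attributes.

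## 4 Periodic Recomputation

Algorithm REBUILD displays only current tuples and uses the following result.

**Fact 1 ([8]).** Let $f$ be an unknown affine function and $P$ a set of $m\ge2$ points of $\mathcal G$. The signs of $f$ on $P$ can be found without error using $O(\kappa\log\kappa\log m)$ queries in expectation. Each query asks for the sign of $f$ at a point of $P$ or compares $f$ at two points of $P$.

**Selection.** For a pivot tuple $z$, take $f(p)=u\cdot(p-z)$. Both kinds of query are then questions to the user. Quickselect with this partitioning step finds any prescribed number of best tuples.

**Maintenance.** Let $t=\lfloor(r-1)/2\rfloor$. After every $t+1$ updates, REBUILD selects the best $s+t$ tuples, or all tuples if there are fewer. Until the next selection, it returns any $s$ of them that have not been deleted.

**Analysis.** Let $m=\min\{n,(N+1)^d\}$.

**Lemma 2.** REBUILD is always correct and asks $O(\frac nr\,\kappa\log\kappa\log^2m)$ questions in expectation.

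The factor $\kappa$ cannot be avoided by reusing answers. We can build an instance in which every $O(r)$ updates bring about $\min\{r,dB/\log n\}$ new groups of tuples. Any one group could secretly lie outside the top-$k$, while all comparisons not involving it stay the same.

**Lemma 3.** Under the conditions of the lower bound in Theorem 2, $Q_{\rm arch}=\Omega(\frac nr\min\{r,dB/\log n\})$.

## 5 The Catalog Model

With a known catalog, the system can rank all tuples at the start and never ask again. We show that this is nearly optimal for long update sequences.

### 5.1 Indispensable Comparisons

For $P\subseteq\mathcal G$, let $\Gamma(P,u)$ be the cone generated by all differences $p-q$ with $p,q\in P$ and $u\cdot p>u\cdot q$. This cone is pointed, that is, it contains no line. Let $F(P,u)$ be its number of extreme rays. One comparison for each extreme ray implies the whole ranking. If $P$ affinely spans $\mathbb R^d$, then $F(P,u)$ is the number of facets of the cone of all vectors that rank $P$ as $u$ does.

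**Theorem 3.** For fixed $d\ge3$, the maximum of $F(P,u)$ over $P\subseteq\mathcal G$ and generic $u$ is $\Theta(N^\alpha)$.

The upper bound balances two effects. Few neighbors in the ranking can have a large utility gap. Neighbors with a small gap have their difference in a thin slab, where the next lemma applies.

**Lemma 4.** Let $d\ge3$, and let $K\subset\mathbb R^d$ be a convex body, symmetric about the origin, that contains $V$ integer points. At most $O_d(V^{(d-2)/d})$ extreme rays of any pointed cone contain a nonzero integer point of $K$.

For the lower bound, we choose $u$ at random. We then find integer vectors, nearly orthogonal to $u$, whose directions lie close to a paraboloid. Each can be flipped separately by tilting $u$ along a tangent plane. We place them at well-separated utility levels, so that no other comparison detects the tilt.

**Lemma 5.** For fixed $d\ge3$ and large $N$, the Catalog model has a flip family of size $\Omega(N^\alpha)$. Its pairs occupy disjoint utility intervals under $u$.

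### 5.2 Algorithm

Algorithm CATSORT takes the distinct catalog tuples in uniformly random order. It inserts each into a sorted list by binary search, asking only open pairs. All outputs are then read from the list.

**Lemma 6.** For fixed $d\ge2$, CATSORT asks $O(N^\alpha\log^2N)$ questions in expectation.

**Corollary 1.** Fix $d\ge3$, and let $N$ be large and $m\ge2$. Ranking a set of at most $m$ distinct grid tuples takes $\min\{m,N^\alpha\}$ questions in the worst case, up to a factor $O(\log^2N)$.

**Remark** *(Deletions only).* The Catalog lower bound holds even if all insertions precede all deletions. One inserts the copies of all pairs of Lemma 5 that are used, and then deletes the pairs from best to worst.

## 6 The Live and Archive Models

Algorithm KEEPSORT maintains a sorted list of the distinct tuples that it may display. It inserts each new tuple by binary search, again asking only open pairs.

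**Analysis.** The archive helps for the following reason. While $\mathcal R$ is wide, two quite different users rank the archive identically, which limits its size. Once $\mathcal R$ is narrow, few difference vectors remain open.

**Lemma 7.** For fixed $d\ge2$, KEEPSORT asks $O(N^d)$ questions in the Live model and $O(N^{d-1/2}\log N)$ questions in the Archive model, for any number of updates.

The matching instances extend the example in Section 3.2.

**Lemma 8.** For fixed $d\ge2$ and large $N$, there are flip families of size $\Omega(N^d)$ in the Live model and $\Omega(N^{d-1/2})$ in the Archive model.

## 7 CONCLUSION

We determined the worst-case number of questions for CITQ on integer data in fixed dimension, up to polylogarithmic factors. Slack reduces the cost in inverse proportion. Remembering answers gives a substantial worst-case gain only beyond a threshold, whose exponent depends on the tuples available for display.

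These results concern the worst case, and we have not run experiments. They do not settle the threshold for streams with insertions only, or the cost for a randomly drawn user. We leave both as future work.

## APPENDIX A: PROOFS

We need one further published result and one elementary count.

**Fact 2 ([18], [19]).** For $m\ge2$ and $t\ge m+1$, every convex body in $\mathbb R^m$ contains a polytope with at most $t$ vertices that misses at most an $O_m(t^{-2/(m-1)})$ fraction of its volume.

**Lemma 9.** Let $H$ and $\ell$ be integers such that $H$ and $\ell/\log H$ are sufficiently large. For each integer $w\in[H,2H)$, let $I_w$ be a set of $\ell$ consecutive integers. Then at least $H\ell/2$ pairs $(w,z)$ with $z\in I_w$ are coprime.

*Proof of Lemma 9:* A common prime factor $p$ is below $2H$ and accounts for at most $(H/p+1)(\ell/p+1)$ pairs. Since $\sum_p p^{-2}<0.46$, the total is at most $0.46H\ell+O((H+\ell)\log H)\le H\ell/2$. □

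*Proof of Lemma 1:* Keep the first $T'=\min\{T,\lfloor(n-k)/(4r)\rfloor\}$ pairs. As $n\ge16k\ge16r$, we have $T'\ge\min\{T,n/(8r)\}$.

Insert $s-1$ copies of the corner. For $j=1,\dots,T'$, insert $r$ copies of each of $p_j$ and $q_j$, and then delete them. Call the moment before these deletions *checkpoint $j$*.

At checkpoint $j$, user $u$ ranks $s-1+r=k$ tuples above $q_j$. Every correct output for $u$ therefore contains $p_j$. User $u_j$ ranks $k$ tuples above $p_j$, so no output is correct for both users. This remains true if the database holds further tuples that both users rank below $p_j$ and $q_j$, which justifies the remark in Section 5.2.

Run the algorithm on $u$ and on $u_j$ with the same random bits. Unless it asks $\{p_j,q_j\}$, the two runs agree through checkpoint $j$, and one of them errs there. That event has probability at most $\frac14+\frac14$. Hence the run on $u$ asks each of the $T'$ distinct pairs with probability at least $\frac12$. □

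*Proof of Lemma 2:* At most $t$ updates separate an output from the latest selection, where the empty initial database counts as a selection.

If the database had fewer than $s+t$ tuples at that selection, it now has fewer than $s+2t\le k$, and no output is due. Otherwise at least $s$ selected tuples survive. Each has at most $(s+t-1)+t\le k-1$ better tuples, so the output is correct.

There are at most $n/(t+1)\le2n/r$ selections after the initial one. Each runs quickselect on at most $m$ distinct tuples, using their multiplicities to decide which side to keep. With uniformly random pivots it takes $O(\log m)$ rounds in expectation. Fact 1 bounds the cost of each round. □

*Proof of Lemma 3:* Pack four integers in $[0,A)$ into the attributes, where $A=(N+1)^{\lfloor d/4\rfloor}$, and set unused attributes to zero. Then $\log_2A\ge dB/7$. Put
$$E=\Big\lfloor\frac{n-k}{8r}\Big\rfloor,\qquad m=\min\Big\{r,\Big\lfloor\frac{\log A}{\log(16n^3)}\Big\rfloor-2\Big\},\qquad G=16Em^2 .$$
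For large $C$ we have $m\ge1$ and $m=\Omega(\min\{r,dB/\log n\})$. Also $E=\Omega(n/r)$ and $G^{m+2}\le A$.

*Tuples.* We first use coordinates $(a_0,a_1,a_2,y)$. For $1\le e\le E$ and $1\le i\le m$, define
$$z_e=(0,0,0,eG^{m+1}),\qquad x_{e,i}=z_e+G^i\big(E+e,\ (E+e)i,\ (E+e)i^2,\ 1\big).$$
The true utility is $y$. The alternative user $(e,i)$ has utility
$$y-\frac{(1-i^2)a_0+2ia_1-a_2}{E+e-1/2}.$$

To make all weights positive, store the fourth coordinate as $y-2m^2(a_0+a_1+a_2)+G^{m+2}/2$. Up to an additive constant, each utility is unchanged if we add $2m^2$ to its first three weights, and these weights are then positive. All stored integers lie in $[0,G^{m+2})$, because each $a$-coordinate is at most $G^{m+1}/8$, $y\le G^{m+2}/8$ and $2m^2\le G/8$.

*Order.* For user $(e,i)$ and $e'\le e$, the utility of $x_{e',i'}$ exceeds that of $z_{e'}$ by
$$G^{i'}\Big(1-\frac{E+e'}{E+e-1/2}\big(1-(i-i')^2\big)\Big).$$
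The bracket lies in $[1,2m^2]$ if $i'\ne i$. It lies in $[\frac1{4E},1]$ if $i'=i$ and $e'<e$. It is negative if $(e',i')=(e,i)$.

Since $2m^2<G/(4E)$, both users rank the tuples with $e'\le e$, apart from $x_{e,i}$, in the increasing order $z_1,x_{1,1},\dots,x_{1,m},z_2,\dots$. The alternative user ranks $x_{e,i}$ below $z_e$.

*Updates.* As $s>k/2$, we have $s\ge r$. Insert $s-r$ corners and let $P=2r-1$. In epoch $e$, insert $P$ copies of $z_e$, and $P$ further tuples divided as evenly as possible among $x_{e,1},\dots,x_{e,m}$. This is checkpoint $e$. Then delete these $2P$ tuples. The sequence has at most $k+8rE\le n$ updates. Let $\omega_i\le2/m$ be the multiplicity of $x_{e,i}$ divided by $P$.

*Cost.* The true user ranks $s-r+P=k$ tuples above $z_e$. A correct output thus contains at least $r$ of the $P$ tuples of the form $x_{e,i}$. For this user,
$$\sum_i\omega_i\Pr[x_{e,i}\text{ is output}]\ge\tfrac34\cdot\tfrac12 .$$
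User $(e,i)$ ranks at least $k$ tuples above $x_{e,i}$. Through checkpoint $e$, the two users give the same answers unless $x_{e,i}$ is displayed. So $x_{e,i}$ is output without having been displayed with probability at most $\frac14$.

It follows that $\sum_i\omega_i\Pr[x_{e,i}\text{ is displayed}]\ge\frac18$. In expectation, at least $m/16$ of the tuples $x_{e,i}$ are displayed for each $e$. A question displays two tuples, so at least $Em/32$ questions are asked in expectation. □

*Proof of Theorem 2:* Binary insertion into a sorted list of the current tuples costs $O(\log n)$ questions per update. Combine this with Lemmas 2 and 3. □

*Proof of Lemma 4:* Suppose that there are $F$ such rays. On each, take the integer point $v\in K$ farthest from the origin, so that $2v\notin K$.

By John's theorem, there are linear coordinates in which $K$ lies between the balls of radii $1$ and $\sqrt d$. In these coordinates, every chosen $v$ has an entry of absolute value between $1/(2\sqrt d)$ and $\sqrt d$. Hence some linear function $\lambda$ satisfies $1\le\lambda(v)\le2d$ for $F'\ge F/(2d)$ of the chosen vectors.

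Let $W$ be the span of these $F'$ vectors, and let $\dim W=m+1$. The points $v/\lambda(v)$ lie in $K$. They lie on distinct extreme rays, so they are the vertices of an $m$-dimensional polytope $\Pi$. If $m\le1$, then $F'\le2$. Assume therefore that $m\ge2$ and that $F'$ is large in terms of $d$.

Normalize volume on $W$ so that the lattice $W\cap\mathbb Z^d$ has determinant one. Measure a subset of $\Pi$ by the volume of the pyramid over it with apex $0$. This measure is proportional to $m$-dimensional volume. We use two estimates.

- Every nondegenerate simplex on $m+1$ vertices of $\Pi$ has measure at least $c=1/(d!\,(2d)^d)$, since the corresponding lattice vectors have determinant at least one in absolute value.
- The measure of $\Pi$ is at most $\operatorname{vol}(K\cap W)\le2^dV$. Indeed, by averaging, some translate of $\frac12(K\cap W)$ contains at least $2^{-d}\operatorname{vol}(K\cap W)$ lattice points. Subtracting one of them from all of them gives lattice points of $K$.

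Apply Fact 2 to $\Pi$ with $t=\lfloor F'/(2m+2)\rfloor$. Each vertex of the resulting polytope is a convex combination of $m+1$ vertices of $\Pi$. So some set of at most $F'/2$ vertices of $\Pi$ has an $m$-dimensional hull that misses measure $O_d(F'^{-2/(m-1)}V)$.

Add the remaining vertices one at a time. Each lies strictly beyond a facet of the current hull, and so adds at least a nondegenerate simplex on vertices of $\Pi$. Therefore $cF'/2=O_d(F'^{-2/(m-1)}V)$. This gives $F'=O_d(V^{(m-1)/(m+1)})$, and $m\le d-1$. □

*Proof of Lemma 5:* All constants depend only on $d$. Put
$$M=\Big\lfloor\frac N{32d}\Big\rfloor,\qquad L=\big\lfloor M^{d/(2d-2)}\big\rfloor,\qquad \theta=L^{-(d-2)}.$$
Then $L\le M^{3/4}$ and $1/\theta=\Theta(N^\alpha)$. Let $u=(a,1)$, where $a$ is uniform in $[1,2)^{d-1}$.

Write an integer vector as $v=(w,z,y)$ with $z\in\mathbb Z^{d-2}$, and put $\zeta=z/w$. For a *center* $g\in\{1/L,2/L,\dots,1\}^{d-2}$, call $v$ a *$g$-vector* if
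$$M\le w<2M,\qquad \|\zeta-g\|_2\le\frac1{8L},\qquad 0\le\frac{u\cdot v}{\theta w}-1-\|\zeta\|_2^2\le\frac1{8L^2}.$$
For such a vector, $\|z\|_\infty\le3M$ and $0<u\cdot v\le4dM\theta\le\theta N$. For large $N$ it follows that $|y|\le7dM$, so $\|v\|_\infty<N/4$.

*Step 1: Many centers have a vector.* Fix $g$. Consider the integer vectors $(w,z)$ with
$$M\le w<2M,\qquad \|z/w-g\|_\infty\le\frac1{8dL},\qquad \gcd(w,z_1)=1.$$
As $M/L\ge M^{1/4}$, Lemma 9 shows that there are $\Omega(M(M/L)^{d-2})$ of them.

Such a vector extends to a $g$-vector exactly when $a\cdot(w,z)$ lies, modulo one, in a given arc of length $\theta w/(8L^2)=\Theta(M/L^d)<1$. Any two of these vectors are linearly independent, because they are primitive and have $w>0$. Their values modulo one are therefore uniform and pairwise independent.

The number $X$ of vectors that extend has mean $\mu=\Omega(M^d/L^{2d-2})=\Omega(1)$, and $\mathbb E X^2\le\mu+\mu^2$. Thus $\Pr[X>0]\ge\mu/(1+\mu)\ge c_0$ for a constant $c_0>0$. With probability at least $c_0/2$, at least a $c_0/2$ fraction of the $1/\theta$ centers have a vector.

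*Step 2: There are many separated base points.* Put $\eta=4d\theta N$. Let $V$ count the integer vectors $x\in[-N,N]^d$ with $|u\cdot x|\le\eta$. If the first $d-1$ coordinates of $x$ are not all zero, the expected number of admissible last coordinates is at most $2\eta$. Hence
$$\mathbb E V\le2\eta+1+2\eta(2N+1)^{d-1}=O(\theta N^d).$$
By Markov's inequality, we can fix a generic $u$ that satisfies the conclusion of Step 1 and has $V\le(4/c_0)\mathbb E V$.

Greedily choose integer points of $[N/4,3N/4]^d$ whose utilities differ pairwise by more than $\eta$. Each choice excludes at most $V$ points, so we obtain $\Omega(1/\theta)$ points. For $T=\Omega(1/\theta)$ centers $g$, we can thus fix a $g$-vector $v_g$ and a base point $q_g$ of its own. Put $p_g=q_g+v_g$. These tuples lie in $\mathcal G$ and differ from the corner.

*Step 3: Each pair can be flipped alone.* Define $u_g$ by
$$u_g\cdot(w,z,y)=u\cdot(w,z,y)-\theta\Big[\Big(1-\|g\|_2^2+\frac1{4L^2}\Big)w+2g\cdot z\Big].$$
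Then $\|u_g-u\|_1\le3d\theta$, so $u_g$ is positive for large $N$. For a $g'$-vector $v$,
$$\frac{u_g\cdot v}{\theta w}=\Big(\frac{u\cdot v}{\theta w}-1-\|\zeta\|_2^2\Big)+\|\zeta-g\|_2^2-\frac1{4L^2}.$$
If $g'=g$, this is at most $(\frac18+\frac1{64}-\frac14)L^{-2}<0$. If $g'\ne g$, then $\|\zeta-g\|_2\ge7/(8L)$, and it is positive.

Finally, two tuples from different pairs differ in $u$-utility by more than $\eta-\theta N\ge3d\theta N$. Replacing $u$ by $u_g$ changes their difference by at most $3d\theta N$, so their order is preserved. We have a Catalog flip family whose pairs occupy disjoint utility intervals. □

*Proof of Theorem 3:* For the lower bound, let $P$ consist of the tuples of Lemma 5. The vector $u_g$ is negative on $p_g-q_g$ and positive on every other generator of $\Gamma(P,u)$. So these differences span distinct extreme rays.

For the upper bound, let $K_h=\{x\in[-N,N]^d:|u\cdot x|\le h\}$, and let $V(h)$ be its number of integer points. Since $u$ is generic, $V(h)=1$ for small $h>0$. For large $h$, $V(h)=(2N+1)^d$.

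If two integer points $x,x'\in K_{2h}$ are congruent modulo $4$, then $(x-x')/4\in K_h$. Hence $V(2h)\le4^dV(h)$. With $Z=N^{d^2/(2d-2)}$, we can therefore choose $h>0$ such that $Z\le V(h)\le4^dZ$.

The differences of neighbors in the ranking generate $\Gamma(P,u)$, so each extreme ray contains one. We count two kinds.

- *Utility gap above $2h$.* The better endpoints of these pairs have utilities more than $2h$ apart. The translates of $K_h$ by these endpoints are disjoint subsets of $[-N,2N]^d$. There are at most $(3N+1)^d/Z=O(N^\alpha)$ such pairs.
- *Utility gap at most $2h$.* These differences lie in $K_{2h}$, which has at most $16^dZ$ integer points. By Lemma 4, they account for $O(Z^{(d-2)/d})=O(N^\alpha)$ extreme rays. □

*Proof of Lemma 6:* We use backwards analysis [20]. Let $F$ be the maximum of $F(P,u)$. Then $F=O(N^\alpha)$, by Theorem 3 if $d\ge3$ and because $F\le2$ if $d=2$.

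Condition on the set $P_i$ of the first $i$ tuples. Fix one generating pair for each extreme ray of $\Gamma(P_i,u)$. The $i$-th tuple is uniform in $P_i$, so it belongs to one of these pairs with probability at most $2F/i$.

If it does not, then $\Gamma(P_i,u)=\Gamma(P_{i-1},u)$. Every vector of $\mathcal R$ is already nonnegative on this cone, so no question is asked. If it does, binary search asks $O(\log N)$ questions. Summing over $i\le(N+1)^d$ gives $O(F\log^2N)$. □

*Proof of Corollary 1:* The upper bound follows from Lemma 6 and ordinary sorting. For the lower bound, keep at most $\lfloor m/2\rfloor$ pairs of Lemma 5. As in the proof of Lemma 1, an algorithm that is correct with probability $3/4$ asks each kept pair with probability at least $1/2$. □

*Proof of Lemma 7:* Once a pair has been asked, no pair with the same difference vector is open. This gives the Live bound $(2N+1)^d$.

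For the Archive model, put $\varphi=N^{-1/2}$. The diameter of $\mathcal R$ in the maximum norm never increases. We split the insertions into two phases.

*Insertions that start with diameter at least $\varphi$.* Take $u',u''\in\mathcal R$ and an index $i$ with $|u'[i]-u''[i]|\ge\varphi$. Both vectors sum to one, so
$$\sum_j\big(u'[i]u''[j]-u''[i]u'[j]\big)=u'[i]-u''[i].$$
Some $j\ne i$ therefore has $|u'[i]u''[j]-u''[i]u'[j]|\ge\varphi/d$.

Fix the values of all attributes other than $i$ and $j$, and list the archived tuples with these values in increasing order. Both $u'$ and $u''$ weakly respect this order. A difference $v$ of consecutive tuples thus has $u'\cdot v\ge0$ and $u''\cdot v\ge0$. Cramer's rule gives
$$1\le\|v\|_\infty\le\frac d\varphi\,(u'+u'')\cdot v .$$
The function $(u'+u'')\cdot p$ takes values in $[0,2N]$, so the list has at most $1+2dN/\varphi$ tuples.

Over all $(N+1)^{d-2}$ choices of the fixed values, the archive has $O(N^{d-1/2})$ distinct tuples. This bounds the number of new tuples inserted in the first phase. Each costs $O(\log N)$ questions.

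*Later insertions.* The difference $v$ of an open pair is orthogonal to some vector of $\mathcal R$. Hence $|u\cdot v|\le d\varphi N=d\sqrt N$. Some weight of $u$ is at least $1/d$, so there are at most $(2N+1)^{d-1}(2d^2\sqrt N+1)$ such vectors. Each is asked at most once. □

*Proof of Lemma 8:* Let $A=(N+1)^{d-1}$. Write a tuple as $(a,b)$, where $a\in[0,A)$ is packed into the first $d-1$ attributes. All users have utilities of the form $\varepsilon a+b$.

For an integer $H$ chosen below, list the coprime pairs $(h,a)$ with $H\le h<2H$ and $A/2\le a<A$. By Lemma 9 there are $\Omega(HA)$ of them. Their ratios $h/a$ are distinct and lie in $(H/A,4H/A)$. Number them $(h_j,a_j)$ by decreasing ratio. For offsets $o_j$ chosen below, put
$$p_j=(0,\ o_j+h_j),\qquad q_j=(a_j,\ o_j).$$

The user $u$ has $\varepsilon=H/A$ and prefers every $p_j$ to $q_j$. The user $u_j$ has $\varepsilon$ slightly above $h_j/a_j$, but below $4H/A$ and below all earlier ratios. It reverses pair $j$ and no earlier pair.

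*Live.* Take $H=\lfloor N/2\rfloor$ and $o_j=0$. This is a flip family of size $\Omega(N^d)$.

*Archive.* Take $H=\lfloor\sqrt N/2\rfloor$ and $o_j=4H(h_j-H)$. Then $o_j+h_j<4H^2\le N$, so all tuples lie in $\mathcal G$ and differ from the corner.

Group the tuples into bands according to $h_j$. For every $\varepsilon\in(0,4H/A)$, the band with offset $o$ has utilities in $[o,o+4H)$. All our users therefore agree on tuples from different bands.

Within a band, the tuples $p_i$ coincide, and all our users order the tuples $q_i$ by $a_i$. The only remaining comparisons are the pairs $\{p_i,q_i\}$, which were treated above. This is an Archive flip family of size $\Omega(N^{d-1/2})$. □

*Proof of Theorem 1:* For fixed $d$, Lemma 2 gives $O(\frac nr\log^4N)$ questions in every model. Lemmas 6 and 7 give $O(N^e\log^2N)$. Running the algorithm with the smaller bound proves the upper bounds.

The lower bounds follow from Lemma 1, applied to the families of Lemmas 5 and 8. For the Catalog model with $d=2$ we have $\alpha=0$, and the single pair $\{(1,0),(0,1)\}$ is a flip family. □
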